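# Truth Rewards and Payoff Shocks in Finite Action Evidence Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equilibria of an evidence game can be selected by a small reward for truth-telling or by a small private shock to the receiver's payoff. Jiang (2022) shows that, with finitely many receiver actions, the two can select different equilibria, called weakly truth-leaning and purifiable truthful. We ask how much the sender reveals when both are present, in Jiang's model with two states and any finite preordered evidence space. For a fixed shock distribution, raising a reward common to all sender types makes disclosure weakly more Blackwell informative, whereas raising one type's reward can hurt the receiver. For generic receiver payoffs, we find all limits as rewards and shocks vanish together. Purifiable truthful equilibria are the least informative limits. Under normal shocks, rewards that vanish at a polynomial rate lead instead to weakly truth-leaning equilibria. We characterize the latter, again for generic payoffs: their concealment probabilities form an explicit polytope. A truth-leaning equilibrium then exists exactly when a Hall-type condition holds, in which case it is equivalent to weakly truth-leaning equilibrium.

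JEL Codes: C72, D82, D83

## 1. Introduction

A firm deciding whether to show a regulator an unfavorable test result has two reasons to care, even when the result is unlikely to change the decision. Hiding it carries a small legal or moral cost. Showing it carries a small risk, because the firm does not know exactly how strict the regulator is.

Each consideration underlies a refinement for evidence games. Hart, Kremer, and Perry (2017), henceforth HKP, motivate *truth-leaning equilibrium* by a vanishing reward for telling the whole truth. Jiang (2022) observes that, with finitely many receiver actions, such an equilibrium need not exist. The limits of games with a vanishing reward, called *weakly truth-leaning equilibria*, then form a separate concept. Jiang proposes instead a vanishing shock to the receiver's payoff, in the manner of Harsanyi (1973), and characterizes the resulting *purifiable truthful equilibria*. That paper does not characterize weakly truth-leaning equilibria, and it solves a game with both perturbations only for a two-type example, in a footnote.

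We study the game with both perturbations in Jiang's two-state model. Our first result concerns rewards of any size. If every sender type gets the same reward, raising it makes equilibrium disclosure weakly more informative in Blackwell's sense (Theorem 1). This is not automatic. When one type stops concealing, the message she used becomes more credible and attracts other types, whose evidence may matter more. For this reason a reward aimed at one type can hurt the receiver.

The other main results assume generic receiver payoffs. Theorem 3 describes all limits as both perturbations vanish. They agree on the receiver's action but differ in what he learns. Theorem 4 shows that weakly truth-leaning equilibria are those with minimal concealment, among the equilibria in which off-path messages are taken at face value and no type conceals to look worse. Proposition 6 shows that such an equilibrium is selected whenever the reward dominates the tails of the shock. With normal shocks, a purifiable truthful equilibrium that is not already truth-leaning can be reached only if some reward is exponentially small.

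We also sharpen two results of Jiang (2022). That paper identifies the evidence structures in which truth-leaning equilibrium fails to exist for some receiver payoffs. It also shows that, for almost all payoffs, truth-leaning and weakly truth-leaning agree *on purifiable truthful equilibria*. Proposition 5 decides existence game by game, and shows that existence alone makes the two concepts coincide.

Comparative statics for general evidence games have mostly varied the evidence. Lichtig and Weksler (2023) make the sender better informed, and Rappoport (2025) changes the receiver's prior about how much evidence she has. Dye (2017) studies penalties for nondisclosure when the sender holds at most one item. Gieczewski and Titova (2026) support the truth-leaning outcome by coalitional deviations. In cheap talk, Steg et al. (2023) and Barton (2024) combine a small state-dependent motive with noise in the sender's payoff.

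Several of our tools have precedents. The division of types into those who imitate and those who are imitated comes from HKP and Jiang (2019). Lemma 2 follows the logic of the no-commitment results of Glazer and Rubinstein (2006), Sher (2011), and HKP. Flow conditions in persuasion appear in Sher (2014), and generic properties of graphs linking types to messages appear in Barton (2024). The proof of Theorem 1 uses supporting prices, in the spirit of Dworczak and Martini (2019).

Section 2 works through an example, Section 3 sets up the model, and Section 4 states the results. Section 5 concludes, and the Appendix contains the proofs.

## 2. A Simple Example

We add a third kind of evidence to Jiang's certification example. A manufacturer wants a design approved. The regulator gets $1$ from approving a good design, $-2$ from approving a bad one, and $0$ from rejecting. He is therefore indifferent at belief $2/3$.

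| Evidence | Probability | Probability that the design is good |
|---|---|---|
| 0: no failure | 1/4 | 5/6 |
| 1: major failure | 1/4 | 0 |
| 2: minor failure | 1/2 | 1/2 |

A failure can be hidden but not invented. If types 1 and 2 conceal with probabilities $\lambda_1$ and $\lambda_2$, the belief after no failure is reported is
$$\mu_0=\frac{5/6+\lambda_2}{1+\lambda_1+2\lambda_2}.$$

*2.1. One perturbation at a time.* The design is rejected in every perfect Bayesian equilibrium, and these equilibria are the pairs with $4\lambda_1+2\lambda_2\ge1$. None is truth-leaning. The weakly truth-leaning equilibria form the segment $4\lambda_1+2\lambda_2=1$, where $\mu_0=2/3$. The purifiable truthful equilibrium is $(1,0)$, where $\mu_0=5/12$.

*2.2. Both perturbations.* Add a shock distributed as $\mathcal N(0,s^2)$ to the payoff from approval. At belief $v$ the design is approved with probability $g(v)=\Phi((3v-2)/s)$. Give every type a small reward $\varepsilon$ for the truth. Then type 2 discloses, and $\mu_0=\max\{5/12,b\}$, where $g(b)=g(0)+\varepsilon$.

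If $\varepsilon=\exp(-\kappa^2/2s^2)$ with $0<\kappa<2$, then as $s\to0$,
$$\lambda_1\to\min\Big\{1,\frac{1+2\kappa}{4-2\kappa}\Big\}.$$
If $\varepsilon$ is any positive power of $s$, then $\lambda_1\to1/4$. Every point between $(1/4,0)$ and $(1,0)$ is thus a limit, but the second endpoint is hard to reach. At $s=0.1$, type 1 always conceals only if $\varepsilon$ is below about $3\times10^{-14}$.

*2.3. Discussion.* Fix $s$, and choose type-dependent rewards that make types 1 and 2 both indifferent at $\mu_0=2/3$. If type 2's reward is slightly lower than this, the unique equilibrium is near $(0,1/2)$. If it is slightly higher, the unique equilibrium is $(1/4,0)$.

At these two points, the posteriors $0,\frac12,\frac23$ have probabilities $(\frac14,\frac14,\frac12)$ and $(\frac3{16},\frac12,\frac5{16})$. The first distribution is a strict mean-preserving spread of the second. With shocks, the regulator's value is strictly convex in his belief, so raising the reward for reporting minor failures hurts him. It leads manufacturers to hide major failures instead.

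## 3. The Evidence Game

The model is that of Jiang (2022). The state is $\omega\in\{G,B\}$. A sender (she) observes her type $e$ in a finite set $E$ and sends a message $m\in E$. A receiver (he) then chooses from $A=\{a_1<\dots<a_K\}\subset\mathbb R$, where $K\ge2$.

*3.1. Evidence and disclosure.* Type $e$ has probability $p(e)>0$. The probability of $G$ given $e$ is $\nu(e)$, the *face value* of $e$. For nonempty $S\subset E$, $\nu(S)$ is the probability of $G$ given $e\in S$. Type $e$ can send $m$ if and only if $m\precsim e$, where $\precsim$ is a preorder.

Given a sender strategy $\sigma$, type $e$ *imitates* $m$ if $m\ne e$ and $\sigma(m|e)>0$. Her *concealment probability* is $\lambda(e)=1-\sigma(e|e)$, and she *conceals* if $\lambda(e)>0$. Let $q(m)$ be the probability of message $m$. Let $\mu^\sigma(m)$ be the Bayesian posterior on $G$ if $q(m)>0$, and $\nu(m)$ otherwise. Writing $\mu=\mu^\sigma$, we have
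$$\sum_e p(e)\sigma(m|e)[\nu(e)-\mu(m)]=0\quad\text{for all }m.\tag{1}$$
The best belief available to type $e$ is $x(e)=\max_{m\precsim e}\mu(m)$. Primes and superscripts on $\sigma$ carry over to $\lambda$, $\mu$, and $x$.

Let $I_f(\sigma)=\sum_m q(m)f(\mu(m))$. We call $\sigma'$ *more informative* than $\sigma$ if $I_f(\sigma')\ge I_f(\sigma)$ for every convex $f:\mathbb R\to\mathbb R$. This is the weak Blackwell order on information about $\omega$.

*3.2. Payoffs.* The sender's payoff is the action. The receiver's is $u_R(a,\omega)$, with $u_R(a,G)-u_R(a,B)$ strictly increasing in $a$. His set of optimal actions at belief $v$ is $\phi(v)$. It is upper hemicontinuous, and $\max\phi(v)\le\min\phi(v')$ for $v<v'$. The finitely many beliefs at which $\phi$ is not a singleton are *thresholds*. Elsewhere we treat $\phi(v)$ as a number.

The game $\mathcal G$ is *generic* if no $\nu(S)$ is a threshold. For any evidence structure, this holds for all $u_R$ outside a finite union of hyperplanes.

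*3.3. Equilibrium and refinements.* A perfect Bayesian equilibrium (PBE) $(\sigma,\rho,\mu)$ requires the sender's strategy $\sigma$ to be optimal for each type, the receiver's strategy $\rho$ to be optimal after each message, and the beliefs $\mu$ to be Bayesian on path. It is *truth-leaning* if $\mu=\mu^\sigma$ and every type for whom the truth is optimal has $\lambda(e)=0$.

In a *perturbed game*, type $e$ earns a reward $\varepsilon_e>0$ for sending $e$, and she maximizes her payoff subject to a floor $\sigma(e|e)\ge\delta_e>0$. A *weakly truth-leaning equilibrium* is a limit of PBE of perturbed games as $\varepsilon,\delta\to0$.

In a *disturbed game*, the receiver privately observes $\zeta\in\mathbb R^K$ and gets $u_R(a,\omega)+\zeta(a)$. The law $\eta$ of $\zeta$ has a density and full support. Disturbances *vanish* if they converge weakly to the point mass at zero. A *purifiable truthful equilibrium* is a limit of truth-leaning equilibria of disturbed games as disturbances vanish, with $\rho$ averaged over $\zeta$.

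We use three results of Jiang (2022, Lemma 3 and its proof, Theorem 4, and Proposition 8).

- In a disturbed game, the expected action $g_\eta(v)$ at belief $v$ is strictly increasing. It is also continuous, since ties have probability zero.
- The truth-leaning equilibria of all disturbed games share a nonempty set $\Sigma^\star$ of sender strategies and one belief system $\mu^\star$. These are exactly the sender strategies and beliefs of purifiable truthful equilibria.
- Purifiable truthful equilibria are PBE, and they maximize the receiver's payoff among PBE.

Under $\sigma\in\Sigma^\star$, type $e$ always induces the belief $x^\star(e)=\max_{m\precsim e}\mu^\star(m)$. By (1), each value of $x^\star$ equals $\nu(S)$, where $S$ is its level set. In a generic game, type $e$ therefore gets a single action, $a^\star(e)=\phi(x^\star(e))$.

## 4. Rewards, Shocks, and Their Limits

Section 4.1 treats rewards of fixed size. Section 4.2 lets both perturbations vanish, and Sections 4.3 through 4.5 relate the limits to the three refinements.

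*4.1. Combined games and informativeness.* The *combined game* $\mathcal G(\eta,\varepsilon,\delta)$ has a disturbance $\eta$, rewards $\varepsilon_e>0$, and floors $\delta_e\in[0,1)$. Write $g=g_\eta$. A strategy $\sigma$ is an *equilibrium* if each type maximizes the expectation of $g(\mu^\sigma(m))+\varepsilon_e\mathbf 1_{m=e}$ subject to her floor, taking $\mu^\sigma$ as given.

Extend $g$ continuously to $\mathbb R$ with slope one. The *cutoff* $b_e>\nu(e)$ is defined by
$$g(b_e)=g(\nu(e))+\varepsilon_e.\tag{2}$$
Rewards are *order-preserving* if $\nu(e)<\nu(e')$ implies $b_e<b_{e'}$. A reward common to all types is always order-preserving.

**Theorem 1.** *Every combined game has an equilibrium, and all its equilibria have the same beliefs. If $\varepsilon$ is order-preserving and $\varepsilon'\ge\varepsilon$, then every equilibrium of $\mathcal G(\eta,\varepsilon',\delta)$ is more informative than every equilibrium of $\mathcal G(\eta,\varepsilon,\delta)$.*

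In particular, the receiver's payoff is weakly increasing in a common reward. The proof uses only that $g$ is continuous and strictly increasing. It therefore also covers a receiver with continuous actions and quadratic loss.

The order condition is sharp in the following sense. Suppose $\nu(1)<\nu(2)$ but $b_2\le b_1<1$. Let types 1 and 2 each be able to imitate only a rare third type with face value $1$. In one equilibrium only type 2 conceals, and she brings the pooled belief to $b_2$. After her cutoff is raised above $b_1$, only type 1 conceals. This strictly lowers $I_f$ for $f(v)=(\nu(2)-v)^+$.

*4.2. Joint limits.* A *joint limit* is a limit of equilibrium outcomes $(\sigma^n,\rho^n,\mu^n)$ of combined games in which $\eta^n$, $\varepsilon^n$, and $\delta^n$ all vanish.

Call a PBE of $\mathcal G$ *upward* if $\mu=\mu^\sigma$ and $\nu(e)\le\mu(m)$ whenever $e$ imitates $m$. No type then conceals in order to look worse than she is.

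**Lemma 2.** *Truth-leaning, weakly truth-leaning, and purifiable truthful equilibria are upward, and so are joint limits. Every upward equilibrium is more informative than every purifiable truthful equilibrium. In a generic game, every upward equilibrium gives type $e$ the action $a^\star(e)$ for sure, and is therefore receiver optimal.*

Generically, then, the refinements differ in what is disclosed and not in what is decided. The difference matters to anyone who uses the disclosure for another decision.

Call a strategy *flattering* if
$$\nu(e)\le x(e)=\mu(m)<\nu(m)\quad\text{whenever $e$ imitates $m$.}\tag{3}$$
An imitator thus picks a message with the best available belief, even when other messages earn the same action.

**Theorem 3.** *In a generic game, the joint limits are exactly the PBE in which $\sigma$ is flattering and $\mu=\mu^\sigma$. Each can be obtained along any given vanishing sequence of disturbances, with suitable rewards and floors.*

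In Section 2, these are the PBE with $\lambda_1\le2/3$ or $\lambda_2=0$.

*4.3. Weakly truth-leaning equilibrium.* Fix a generic game. Partition $E$ into *low*, *middle*, and *high* types, $L$, $M$, and $H$, according to whether $\phi(\nu(e))$ is below, equal to, or above $a^\star(e)$. Let $t(e)$ be the first threshold above $x^\star(e)$, with $t(e)=2$ if there is none. It depends only on $a^\star(e)$. High types have $\nu(e)>t(e)$, and the others have $\nu(e)<t(e)$.

Define weights $w(e)=p(e)|t(e)-\nu(e)|>0$, and let $w(S)=\sum_{e\in S}w(e)$. For $J\subset H$, the potential imitators of $J$ are
$$N(J)=\{e\notin H:\ m\precsim e\text{ and }a^\star(m)=a^\star(e)\text{ for some }m\in J\}.$$
A high type needs enough imitators to hold her belief down to $t$. Accordingly, let $Q$ be the set of $\lambda\in[0,1]^E$ that equal $1$ on $L$, equal $0$ on $H$, and satisfy
$$\sum_{e\in N(J)}\lambda(e)w(e)\ge w(J)\quad\text{for all }J\subset H.\tag{4}$$
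The weight that low types cannot offset on their own is
$$D=\max_{J\subset H}\,[\,w(J)-w(N(J)\cap L)\,]\ge0.$$
Finally, define the polytope
$$P=\Big\{\lambda\in Q:\ \sum_{e\in M}\lambda(e)w(e)=D\Big\}.$$

**Theorem 4.** *In a generic game, the following are equivalent for a PBE:*

*(a) it is weakly truth-leaning;*

*(b) it is upward, and no upward equilibrium has $\lambda'\le\lambda$ with $\lambda'\ne\lambda$;*

*(c) it is upward and $\lambda\in P$.*

*Moreover, every point of $P$ is the concealment profile of a weakly truth-leaning equilibrium that is also a joint limit.*

In Section 2, $H=\{0\}$, $M=\{1,2\}$, $w=(1,4,2)/24$, and $D=1/24$. This gives the segment reported there.

Jiang (2022) objects that weakly truth-leaning equilibria depend on the perturbation and may not survive receiver shocks. Theorem 4 limits both problems in generic games. The perturbation can change who conceals, but not the weighted total. Shocks can change which message an imitator uses, but they rule out no concealment profile in $P$.

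*4.4. Truth-leaning equilibrium.*

**Proposition 5.** *A generic game has a truth-leaning equilibrium if and only if*
$$w(N(J)\cap L)\ge w(J)\quad\text{for all }J\subset H.$$
*In that case its truth-leaning and weakly truth-leaning equilibria coincide.*

Genericity cannot simply be dropped. Jiang (2022, Section 4.4) gives a nongeneric game with truth-leaning equilibria that are not weakly truth-leaning.

*4.5. Rates of convergence.* Let $\theta_n(c)=\eta^n(\max_a|\zeta(a)|>c)$.

**Proposition 6.** *In a generic game, consider equilibria of $\mathcal G(\eta^n,\varepsilon^n,\delta^n)$ converging to a joint limit.*

*(i) If $\theta_n(c)/\min_e\varepsilon^n_e\to0$ for every $c>0$, the limit is weakly truth-leaning. All such limits have the same beliefs.*

*(ii) There are $\bar\varepsilon_n>0$, depending only on $\mathcal G$ and the disturbances, such that the limit beliefs are $\mu^\star$ if $\max_e\varepsilon_e^n\le\bar\varepsilon_n$ for all $n$.*

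*(iii) Suppose a purifiable truthful equilibrium is not truth-leaning. There are a type $e$ and $c>0$, depending only on $\mathcal G$, such that the limit beliefs are $\mu^\star$ only if $\varepsilon^n_e\le(a_K-a_1)\theta_n(c)$ for all large $n$.*

For independent $\mathcal N(0,s_n^2)$ shocks, $\theta_n(c)\le2K\exp(-c^2/2s_n^2)$. Part (i) then applies whenever all rewards are at least a fixed power of $s_n$. Part (iii) applies, in particular, to every generic game without a truth-leaning equilibrium.

## 5. Conclusion

In two-state evidence games with receiver shocks, a higher common reward for the truth always yields weakly more information. A targeted reward need not. In generic games, all ways of letting rewards and shocks vanish lead to the same, receiver optimal, decisions.

What is disclosed depends on the rates. Purifiable truthful equilibrium describes the least informative limit, reached when rewards are small enough relative to the shocks. When rewards dominate the tails of the shock, the limit is weakly truth-leaning, and concealment is minimal among upward equilibria.

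## Appendix A. Proofs

### A.1. Preliminaries

Let $\sigma$ be flattering. If $e$ imitates $m$, then $x(m)\le x(e)=\mu(m)$ by transitivity. Hence $x(m)=\mu(m)<\nu(m)$, and by (3), $m$ does not conceal. If $m$ is not imitated, then $\mu(m)=\nu(m)\le x(m)$. Thus
$$\mu=\min\{\nu,x\}.\tag{A.1}$$

For $b\ge\nu$ and $\delta\in[0,1]^E$, say that $\sigma$ *follows* $(b,\delta)$ if it is flattering, $\lambda\le1-\delta$, and
$$x(e)<b_e\Rightarrow\lambda(e)=0,\qquad x(e)>b_e\Rightarrow\lambda(e)=1-\delta_e.$$

**Lemma A.1.** *(a) The equilibria of a combined game are the strategies that follow $(b,\delta)$, with $b$ given by (2). Each $\sigma\in\Sigma^\star$ follows $(\nu,0)$, and its concealing types are those with $x^\star(e)>\nu(e)$.*

*(b) If flattering strategies $\sigma^n$ converge to $\sigma$, then $\sigma$ is flattering and $\mu^n\to\mu^\sigma$. If also $\sigma^n$ follows $(b^n,\delta^n)\to(b,\delta)$, then $\sigma$ follows $(b,\delta)$.*

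*(c) Every $(b,\delta)$ is followed by some strategy.*

*Proof.* (a) Suppose $e$ imitates $m$ in an equilibrium, or under $\sigma\in\Sigma^\star$. Then $\mu(m)=x(e)>\mu(e)$. Any other type who can send $e$ can also send $m$ and strictly prefers it. So $e$ is not imitated, and $\nu(e)=\mu(e)<\mu(m)$. This holds for every imitator of $m$, so (1) gives $\nu(m)>\mu(m)$. Hence $\sigma$ is flattering.

For any flattering strategy, the truth pays $g(\min\{\nu(e),x(e)\})+\varepsilon_e$. This is above, equal to, or below $g(x(e))$ according as $x(e)$ is below, equal to, or above $b_e$. The equivalence follows. Without rewards, the truth is suboptimal exactly when $x(e)>\nu(e)$, which gives the claim about $\Sigma^\star$.

(b) Beliefs converge at messages on the path of $\sigma$. If $m$ is off that path, type $m$ conceals under $\sigma^n$ for large $n$, so $\mu^n(m)=\nu(m)$. The weak relations in (3) thus pass to the limit. Every imitator of $m$ under $\sigma$ has face value below $\nu(m)$, so the strict inequality follows from (1). The cutoff conditions also pass to the limit.

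(c) If $b>\nu$ and $\delta\in(0,1)^E$, the pair comes from a combined game in which all messages are on path. Beliefs are then continuous in $\sigma$, and Kakutani's theorem gives an equilibrium. The other cases follow from (b) and compactness. ∎

**Lemma A.2.** *(a) Let $\sigma$ be flattering, $C$ a lower set of $(E,\precsim)$, and $z\in\mathbb R$. Suppose $S=\{e\in C:x(e)>z\}$ is nonempty, and let $J=\{m\in S:\nu(m)>z\}$. Then*
$$\sum_{m\in J}p(m)[\nu(m)-z]>\sum_{e\in S\setminus J}\lambda(e)p(e)[z-\nu(e)].\tag{A.2}$$

*(b) If $\sigma$ follows $(b,\delta)$ and $\sigma'$ follows $(b',\delta')\ge(b,\delta)$, then $x\le x'$.*

*Proof.* (a) If $e\in S$, $m\precsim e$, and $\mu(m)=x(e)$, then $m\in J$ by (A.1). So $J$ is nonempty, and types in $S$ imitate only members of $J$. For each $m\in J$,
$$p(m)[\nu(m)-z]>\sum_{e\in S\setminus J}p(e)\sigma(m|e)[z-\nu(e)].$$
This is clear if $m$ is not imitated. Otherwise it follows from (1), because $\sigma(m|m)=1$, $\mu(m)>z$, and every imitator has $\nu(e)\le\mu(m)$. Sum over $J$.

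(b) Suppose $x'(e_0)<z<x(e_0)$, and apply (a) to $\sigma$ with $C=\{e:x'(e)<z\}$. If $e\in S$ and $\lambda'(e)>0$, then $b_e\le b'_e\le x'(e)<x(e)$, so $\lambda(e)=1-\delta_e$. Hence $\lambda'\le\lambda$ on $S$.

Each $m\in J$ has $\mu'(m)<z<\nu(m)$, so under $\sigma'$ it is imitated and does not conceal. Its imitators under $\sigma'$ satisfy $\nu(e)\le x'(e)=\mu'(m)<z$ and $x(e)\ge x(m)>z$, so they lie in $S\setminus J$. Summing (1) for $\sigma'$ over $J$ gives
$$\sum_{m\in J}p(m)[\nu(m)-z]<\sum_{e\in S\setminus J}\lambda'(e)p(e)[z-\nu(e)],$$
which contradicts (A.2). ∎

Any flattering strategy follows $(\max\{\nu,x\},0)$. By part (b), it satisfies $x\ge x^\star$.

### A.2. Proof of Theorem 1

Existence follows from Lemma A.1. Uniqueness of beliefs follows from Lemma A.2(b) and (A.1).

Let $\sigma$ and $\sigma'$ be equilibria for $\varepsilon$ and $\varepsilon'$. Their cutoffs satisfy $b\le b'$, so $x\le x'$. Since $\varepsilon$ is order-preserving, there is a weakly increasing $\ell:\mathbb R\to\mathbb R$ with $\ell(b_e)=\nu(e)$ for all $e$ and $\ell(\alpha)<\alpha$ for all $\alpha$. To obtain it, interpolate linearly between the points $(b_e,\nu(e))$ and extend with slope one.

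Fix a convex $f$. Let $h_\alpha$ be the affine function that agrees with $f$ at $\ell(\alpha)$ and $\alpha$. It lies weakly above $f$ between these points and weakly below $f$ elsewhere, and its slope is weakly increasing in $\alpha$. Hence, for $\alpha\le\beta$,
$$h_\alpha\le h_\beta\ \text{ on }[\beta,\infty),\qquad h_\beta\le h_\alpha\ \text{ on }(-\infty,\ell(\alpha)].\tag{A.3}$$
Define
$$y(e)=\min\{f(\nu(e)),\,h_{x(e)}(\nu(e))\},\qquad d(e)=\delta_e\,p(e)[f(\nu(e))-y(e)]\,\mathbf 1_{\nu(e)\le x(e)}.$$
We claim that, for every $m$,
$$\sum_e p(e)\sigma'(m|e)[f(\mu'(m))-y(e)]\ge d(m),\tag{A.4}$$
with equality when $(\sigma',\mu')$ is replaced by $(\sigma,\mu)$. Summing over $m$ then gives
$$I_f(\sigma')\ge\sum_e[p(e)y(e)+d(e)]=I_f(\sigma).$$

*Equality for $\sigma$.* Suppose $m$ is not imitated, so that $\mu(m)=\nu(m)\le x(m)$. If $x(m)>b_m$, then $\sigma(m|m)=\delta_m$ and equality holds. Otherwise $\ell(x(m))\le\nu(m)\le x(m)$, so $y(m)=f(\nu(m))$ and both sides vanish.

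Suppose $m$ is imitated, and let $z=\mu(m)$. Every sender of $m$ has $x(e)=z$. Type $m$ has $\nu(m)>z$, and each imitator has $\nu(e)=\ell(b_e)\le\ell(z)$. So $y(e)=h_z(\nu(e))$ for every sender. Since $f(z)=h_z(z)$, the left side vanishes by (1). Also $d(m)=0$.

*Inequality for $\sigma'$.* If $m$ is not imitated under $\sigma'$, the left side of (A.4) is $p(m)\sigma'(m|m)[f(\nu(m))-y(m)]$, which is at least $d(m)$.

Otherwise let $z=\mu'(m)$. Then $x(m)\le x'(m)=z<\nu(m)$, so $d(m)=0$. Take an imitator $e$ and set $\alpha=\max\{x(m),b_e\}$. Since $b_e\le b'_e\le z$, we have $\nu(e)<\alpha\le z$. Three inequalities follow.

1. $h_\alpha(z)\le f(z)$, because $\alpha\le z$.
2. $y(m)\le h_{x(m)}(\nu(m))\le h_\alpha(\nu(m))$, by (A.3).
3. $y(e)\le h_\alpha(\nu(e))$. If $\alpha=b_e$, the right side is $f(\nu(e))$. Otherwise $\alpha=x(m)\le x(e)$ and $\nu(e)\le\ell(\alpha)$, so (A.3) gives $h_{x(e)}(\nu(e))\le h_\alpha(\nu(e))$.

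Therefore
$$\frac{f(z)-y(e)}{z-\nu(e)}\ \ge\ \text{slope of }h_\alpha\ \ge\ \frac{y(m)-f(z)}{\nu(m)-z}=:k.$$
The number $k$ does not depend on $e$. So $f(z)-y(e)\ge k[z-\nu(e)]$ for every sender of $m$, including $m$ itself. Now (1) for $\sigma'$ yields (A.4). ∎

### A.3. Proof of Lemma 2

Write $r(m)$ for the expected action after $m$. Suppose $e$ imitates $m$ in a truth-leaning equilibrium or in a PBE of a perturbed game. Then $r(m)>r(e)$. By transitivity $e$ is not imitated, so $\nu(e)=\mu(e)\le\mu(m)$. These properties pass to limits. An off-path message belongs to a concealing type, so in the limit it is taken at face value.

Purifiable truthful equilibria and joint limits have flattering strategies and beliefs $\mu^\sigma$, by Lemma A.1. All the limits concerned are PBE, since best responses are upper hemicontinuous. This proves the first claim.

Now fix an upward equilibrium and $z\in\mathbb R$. For $V\subset E$, let $W(V)=\sum_{e\in V}p(e)[\nu(e)-z]$. If $V$ is an upper set, then
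$$W(V)\le\sum_m q(m)[\mu(m)-z]^+.\tag{A.5}$$
To see this, split $W(V)$ by the message sent. If $m\in V$, all its senders are in $V$, and they contribute $q(m)[\mu(m)-z]$. If $m\notin V$, its senders in $V$ are imitators and have $\nu(e)\le\mu(m)$.

For a purifiable truthful equilibrium, (A.5) is an equality at $V=\{e:x^\star(e)>z\}$. The functions $(v-z)^+$ determine the convex order among distributions with the same mean, so the second claim follows.

Let the game be generic, and let $R(e)$ be type $e$'s equilibrium payoff. Take a threshold $z$ and $c\in[\min\phi(z),\max\phi(z))$. Messages with $r(m)>c$ have $\mu(m)\ge z$, and the others have $\mu(m)\le z$. So the upper set $U=\{e:R(e)>c\}$ attains equality in (A.5), and it maximizes $W$ among upper sets.

If $V$ is also a maximizer, so is $U\cap V$, because $W(U\cap V)+W(U\cup V)=W(U)+W(V)$. Then $W(U\setminus V)=W(V\setminus U)=0$, and genericity forces $U=V$. Thus $U$ is the same in all upward equilibria. As $z$ varies, the admissible values of $c$ cover $[\min\phi(0),\max\phi(1))$. Hence $R=a^\star$.

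Finally, $a^\star(e)$ is uniquely optimal at $x^\star(e)$, so each set $\phi(v)$ lies weakly on one side of it. A lottery over $\phi(v)$ with mean $a^\star(e)$ is therefore degenerate. ∎

From here on the game is generic. Call $J\subset H$ *tight* if (4) holds with equality.

**Lemma A.3.** *Fix an upward equilibrium, and let $X=\{m\in H:\mu(m)=t(m)\}$.*

*(a) We have $x\le t$. If $e$ imitates $m$, then $a^\star(m)=a^\star(e)$.*

*(b) We have $\lambda\in Q$. A set $J$ is tight if and only if $J\subset X$ and types in $N(J)$ imitate only members of $J$.*

*(c) If $\sigma$ is flattering, then $X$ is the set of messages whose belief is a threshold, and the receiver plays $\min\phi(\mu(m))$ after every $m$.*

*(d) Join each $m\in X$ to its imitators. Each component of this graph contains an imitator with $\sigma(X|e)<1$; choose one as its root. Prescribe small changes in the beliefs on $X$ and in the totals $\sigma(X|e)$ of the non-root imitators. They can be realized by changing the probabilities $\sigma(m|e)$ on the edges, by amounts that vanish with the prescribed changes.*

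*Proof.* (a) A belief above $t(e)$ would earn more than $a^\star(e)$. If $e$ imitates $m$, then $a^\star(e)=r(m)\le a^\star(m)\le a^\star(e)$.

(b) A high type has $\nu(e)>x(e)$, so she does not conceal. If $\sigma(e|e)>0$, then (1) gives $\mu(e)\le\nu(e)$, so $e$ is not low. For $J\subset H$, all imitators of $J$ lie in $N(J)$, and (1) gives
$$\sum_{e\in N(J)}\lambda(e)w(e)-w(J)=\sum_{m\in J}q(m)[t(m)-\mu(m)]+\sum_{e\in N(J)}w(e)[\lambda(e)-\sigma(J|e)].$$
Every term on the right is nonnegative, and both claims follow.

(c) If $\mu(m)$ is a threshold, it differs from $\nu(m)$, so $m$ is imitated. Then $x^\star(m)\le x(m)=\mu(m)\le t(m)$, which forces $\mu(m)=t(m)<\nu(m)$. So $m\in X$, and the action after $m$ is $a^\star(m)=\min\phi(t(m))$. Conversely, $t(m)$ is a threshold for every $m\in H$.

(d) By (a), $t$ is constant on a component. Suppose all its imitators have $\sigma(X|e)=1$. Then its types send only its messages, and they are the only senders of these messages. Their average face value is a threshold, contrary to genericity.

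Take a spanning tree of each component, and keep the probabilities on the other edges fixed. Each non-root vertex imposes one linear equation: (1) with the prescribed belief for a message, and the prescribed total for an imitator. Working from the leaves to the root, solve each equation for the edge to the parent. Its coefficient is nonzero, since imitators have $\nu(e)<t(e)$. The solution is continuous in the prescribed values. ∎

### A.4. Proof of Theorem 3

Necessity was shown in the proof of Lemma 2. Conversely, take a PBE with $\sigma$ flattering and $\mu=\mu^\sigma$. Fix vanishing disturbances $\eta^n$, and write $g^n=g_{\eta^n}$. At any belief $v$ that is not a threshold, the receiver's action converges in probability to $\phi(v)$.

For small $\gamma>0$, modify $\sigma$ in two ways.

- Lower the beliefs on $X$ by $\gamma$, using Lemma A.3(d) with the totals of non-roots unchanged. By (3) and Lemma A.3(c), a root imitates only members of $X$. She therefore tells the truth with positive probability, and this absorbs the change in her total.
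- For every other imitated $m$, scale down the probabilities of imitating $m$ by a common factor until its belief has risen by $\gamma$. This is possible because $\mu(m)<\nu(m)$. Move the freed probability to the truth.

The two steps affect different types. The resulting strategy $\sigma^\gamma$ has the same imitation pairs as $\sigma$, and it converges to $\sigma$ as $\gamma\to0$.

Equal beliefs at imitated messages move together, all threshold beliefs fall together, and no belief rises by more than $\gamma$. So, for small $\gamma$, the strategy $\sigma^\gamma$ is flattering and every concealing type has $x^\gamma(e)>\nu(e)$. No belief is a threshold, and $\phi(\mu^\gamma(m))=\min\phi(\mu(m))$. By Lemma A.3(c), this is the action prescribed by $\rho$. In particular $\phi(x^\gamma(e))=a^\star(e)$.

Let $\Delta^n_e=g^n(x^\gamma(e))-g^n(\nu(e))$. Choose rewards and floors as follows.

- If $e\in L$, set $\varepsilon_e=\min\{1/n,\Delta^n_e\}$ and $\delta_e=\sigma^\gamma(e|e)$.
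- If $e\notin L$ and $x^\gamma(e)>\nu(e)$, set $\varepsilon_e=\Delta^n_e$ and $\delta_e=0$.
- Otherwise set $\varepsilon_e=1/n$ and $\delta_e=0$.

By Lemma A.1(a), $\sigma^\gamma$ is an equilibrium of this combined game. In the second case, $0<\Delta_e^n\to a^\star(e)-\phi(\nu(e))\le0$. So for fixed $\gamma$, all rewards vanish as $n\to\infty$, and the receiver's behavior converges to $\rho$. The floors vanish with $\gamma$, because $\lambda=1$ on $L$. Letting $\gamma_n\to0$ slowly enough completes the proof. ∎

### A.5. Proof of Theorem 4

*Step 1: $P$ is the set of minimal elements of $Q$.* For $\lambda\in Q$ and $J\subset H$,
$$\sum_{e\in M}\lambda(e)w(e)\ge\sum_{e\in M\cap N(J)}\lambda(e)w(e)\ge w(J)-w(N(J)\cap L).$$
So the left side is at least $D$, and points of $P$ are minimal. Also, $\lambda\in P$ if and only if
$$\text{some tight $J$ has }\lambda=0\text{ on }M\setminus N(J).\tag{A.6}$$
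The slack in (4) is a nonnegative submodular function of $J$, so a union of tight sets is tight. If $\lambda$ is minimal, every concealing middle type lies in $N(J)$ for some tight $J$; otherwise her concealment could be reduced. The union of all tight sets then satisfies (A.6).

*Step 2: (a) implies (c).* The equilibrium is upward by Lemma 2. Take approximating PBE of perturbed games. Pass to a subsequence along which $J=\{m:r^n(m)>a^\star(m)\}$ is constant.

In these PBE, imitators of $m$ have face values at most $\mu^n(m)$, and floors are positive. So (1) gives $\mu^n\le\nu$. For $m\in J$, we then have $t(m)\le\mu^n(m)\le\nu(m)$. Thus $m\in H$, and Lemma A.3(a) gives $J\subset X$.

In the $n$th game, a type in $N(J)$ can earn more than $a^\star(e)$. For large $n$, so can a middle type who conceals in the limit: her own message is taken at face value and pays $a^\star(e)+\varepsilon_e^n$. If either type imitates $m$ in the limit, then $r^n(m)>a^\star(e)=a^\star(m)$, so $m\in J$. Hence $J$ is tight by Lemma A.3(b), and it satisfies (A.6).

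*Step 3: (c) implies (a).* Take $J$ as in (A.6). Then $J\subset X$, and types in $N(J)$ imitate only members of $J$.

We first show that every imitated type $m$ has $\lambda(m)=0$ and $\mu(m)<\nu(m)$. This is clear for $m\in J$. If $m\notin J$, its imitators lie in $L\setminus N(J)$, and their face values are strictly below $\mu(m)$. By (1), $\sigma(m|m)>0$ and $\mu(m)<\nu(m)$. So $m$ is not low. If $m$ concealed, it would be a middle type in $N(J)$. By transitivity its imitators would also be in $N(J)$, a contradiction.

For small $\gamma>0$, use Lemma A.3(d) to multiply each non-root's total $\sigma(X|e)$ by $1-\gamma$, keeping the beliefs on $X$ fixed. Multiply all probabilities of imitating messages outside $X$ by a common factor $\kappa_\gamma<1$. Assign the remaining probability to the truth.

Each root originally puts positive probability outside $X$. So if $\kappa_\gamma\to1$ slowly enough, the resulting strategy $\sigma^\gamma$ has $\sigma^\gamma(e|e)>0$ for all $e$, and $\sigma^\gamma\to\sigma$.

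Beliefs change only at imitated messages outside $X$, where they rise slightly. Such a message has $\mu(m)<t(m)$, either because $m\in H\setminus X$ or because $\mu(m)<\nu(m)<t(m)$. So $\rho$ remains optimal. After $m\in J$, the receiver is indifferent between $a^\star(m)$ and a higher action. Let him mix so that the expected action is $a^\star(m)+\gamma$.

Give every type the reward $\gamma$. Set $\delta_e=\sigma^\gamma(e|e)$ on $L$, and $\delta_e=\min\{\gamma,\sigma^\gamma(e|e)\}$ elsewhere. No imitation pays type $e$ more than $a^\star(e)+\gamma$, and the imitations of types in $N(J)$ pay exactly this. For small $\gamma$:

- A high type earns at least $a^\star(e)+\gamma$ from the truth.
- A middle type earns exactly $a^\star(e)+\gamma$ from the truth, and she conceals only if she is in $N(J)$.
- A low type earns $\phi(\nu(e))+\gamma<a^\star(e)$ from the truth, and she is at her floor. If she is outside $N(J)$, every $m\in J$ available to her has $a^\star(m)<a^\star(e)$, so her imitations remain optimal.

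We have constructed PBE of perturbed games that converge to $(\sigma,\rho,\mu)$.

*Step 4: every $\lambda\in P$ is attained.* Let $\sigma'$ follow $(\nu,1-\lambda)$. Then $x'\ge x^\star$. We claim that $x'\le t$.

Otherwise, let $z$ be the least value of $t(e)$ among types with $x'(e)>t(e)$. Apply Lemma A.2(a) to $\sigma'$ with $C=\{e:x^\star(e)<z\}$. By the choice of $z$, we have $t=z$ on $S$. So $J=S\cap H$ and $N(J)\subset S\setminus J$. Types in $S\setminus J$ have $x'(e)>\nu(e)$, and hence $\lambda'(e)=\lambda(e)$. Then (A.2) contradicts (4).

Let the receiver play $\min\phi(\mu'(m))$. Since $x^\star\le x'\le t$, type $e$'s best payoff is $a^\star(e)$, and her imitations attain it. By (A.1), the truth also attains it unless $e$ is low. Low types have $x'(e)>\nu(e)$, so they always conceal.

This is therefore a PBE, and it is a joint limit by Theorem 3. It has $\lambda'\in Q$ and $\lambda'\le\lambda$, so $\lambda'=\lambda$ by Step 1. By Step 3 it is weakly truth-leaning.

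*Step 5: (b) is equivalent to (c).* The concealment profiles of upward equilibria lie in $Q$ and include all its minimal elements. Since $Q$ is compact, each of its points lies weakly above a minimal one. ∎

### A.6. Proof of Proposition 5

The displayed condition says that $D=0$. In both truth-leaning and weakly truth-leaning equilibria, a concealing type's own message is taken at face value (Section A.3).

In a truth-leaning equilibrium, a concealing middle type would therefore find the truth optimal. So $\lambda=0$ on $M$. By Step 1 above, $D=0$ and $\lambda\in P$. The equilibrium is weakly truth-leaning by Theorem 4.

Conversely, let $D=0$. The set $Q$ contains the purifiable truthful profile, so $P$ is nonempty and a weakly truth-leaning equilibrium exists. In any such equilibrium only low types conceal, and the truth would pay them $\phi(\nu(e))<a^\star(e)$. Hence it is truth-leaning. ∎

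### A.7. Proof of Proposition 6

Suppose a middle type $e$ conceals in the limit and $x(e)<t(e)$. By (3), $x(e)<1$. Fix $v$ strictly between $x(e)$ and $\min\{t(e),1\}$. The action $a^\star(e)$ is uniquely optimal at both $\nu(e)$ and $v$. It remains so for all shocks bounded by some $c>0$, which depends only on $\mathcal G$, $e$, and $v$. For large $n$, type $e$ conceals and $x^n(e)<v$. Hence
$$\varepsilon^n_e\le g^n(v)-g^n(\nu(e))\le(a_K-a_1)\theta_n(c).\tag{A.7}$$

(i) By (A.7), every concealing middle type has $x(e)=t(e)$. So does every type in $N(X)$. By (3) and Lemma A.3(c), all these types imitate only members of $X$. Thus $J=X$ satisfies (A.6), and the limit is weakly truth-leaning. It follows $(b,0)$, where $b=t$ on $M$ and $b=\nu$ elsewhere. Lemma A.2(b) and (A.1) then determine its beliefs.

(ii) Take $\bar\varepsilon_n=\min_e[g^n(\nu(e)+1/n)-g^n(\nu(e))]$. Then $b^n\to\nu$, so the limit follows $(\nu,0)$ and has beliefs $\mu^\star$.

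(iii) If only low types concealed in a purifiable truthful equilibrium, it would be truth-leaning. So some middle type $e$ has $\nu(e)<x^\star(e)=:z$. For any flattering strategy, summing (1) over the imitated messages with belief $z$ gives
$$\sum_{e':\,x(e')=z}p(e')[\nu(e')-z]^+=\sum_{e':\,x(e')=z}\lambda(e')p(e')[z-\nu(e')]^+.$$
For strategies in $\Sigma^\star$, this holds with $\lambda(e')=1$ whenever $\nu(e')<z$. A joint limit with beliefs $\mu^\star$ has $x=x^\star$, so it too must have $\lambda(e)=1$. Since $x(e)=z<t(e)$, inequality (A.7) applies, with $v$ and $c$ depending only on $\mathcal G$. ∎
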